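# Ranking Under Uncertainty: An Elementary Derivation of the Overlap Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When objects are ranked by noisy scores, only a fraction of the true top $K$ reach the observed top $K$. Zuk, Ein-Dor and Domany derived the large-$N$ distribution of this fraction by a formal saddle point calculation in several complex variables. We give a short and complete proof. The Gaussian law follows by comparing two independent order statistics, and its variance, originally a ratio of Hessian determinants, comes out in closed form. The sharper formula for individual probabilities follows from a reweighting of coin tosses and one real Laplace integral. We also determine the exact effect of the flat prior that the original calculation places on the selection threshold.

## 1 Introduction

Short lists of genes, applicants or web pages are usually formed by keeping the objects with the highest measured scores. Since measurements are noisy, one wants to know how much of such a list is correct. Zuk, Ein-Dor and Domany [1] studied this question for $N$ objects and lists of length $K=\alpha N$, following their work on gene lists [2]. Their main result is an asymptotic formula for the distribution of the overlap between the true and observed lists, together with its Gaussian approximation. The derivation assigns a flat prior to the threshold, represents two constraints by Fourier integrals, and evaluates a three-dimensional and a four-dimensional integral at saddle points. They note that they have not proved a central limit theorem.

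The overlap is also a familiar object in nonparametric statistics. It is a two-sample count of the kind used in the median test [3], and so a linear rank statistic with a discontinuous score function. Asymptotic normality of such statistics for non-identically distributed observations is the subject of the general theory of Dupač and Hájek [4]. That theory concerns weak limits and does not give the probabilities of individual overlaps. We know of no earlier proof of the formula in [1] for those probabilities.

Our proof uses none of these results. It rests on the fact that the objects inside and outside the true list form two independent samples. The devices are classical. Rewriting a two-sample count as a comparison of order statistics is familiar from control median tests [5]. Exponential reweighting goes back to Cramér, and its use for sharp asymptotics to [6, 7]. Conditioning on the object at the threshold is standard for order statistics, and Burda and Kieburg [8] use it for the mean overlap of top lists. Our contribution is to combine these into a proof that needs no contour deformation, no multidimensional Laplace method and no theory of rank statistics.

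Section 2 describes the model and the formulas to be proved. Section 3 proves them, beginning with the easier case of Kendall's $\tau$. Section 4 works out an example, and section 5 discusses the scope of the results.

## 2 Problem Representation

The true scores are $r_1,\dots,r_N$ and the observed scores are $s_i=r_i+Z_i$, where the $Z_i$ are independent $N(0,\sigma^2)$ variables with density $\varphi_\sigma$. The noise level $\sigma>0$ and the fraction $\alpha=K/N\in(0,1)$ are fixed, and $N\to\infty$. We write $\Phi$ for the standard Gaussian distribution function, and $\sim$ means that a ratio tends to 1.

### 2.1 Similarity Measures

1. *Kendall's $\tau$* is the average over pairs $i<j$ of $\tau_{ij}=\mathbf 1\{(r_i-r_j)(s_i-s_j)>0\}$. For this measure, as in [1], the $r_i$ are drawn independently from a density $q$.

2. The *Top-K-List overlap* is $f=M/K$, where $M$ counts the objects common to the true and observed top $K$. For this measure, as in the calculation and simulations of [1], the scores $r_1\ge\dots\ge r_N$ are held fixed. We assume only that their empirical distribution converges weakly to the law with density $q$. This holds almost surely for scores sampled from $q$.

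Let $A=\{1,\dots,K\}$ and $B=\{K+1,\dots,N\}$. For $C\in\{A,B\}$ put
$$\langle g\rangle_C=\frac1N\sum_{i\in C}g(r_i),\qquad p=p(x,r)=\Phi\Big(\frac{r-x}{\sigma}\Big),\qquad U_C(x)=\#\{i\in C:s_i>x\}.$$
For bounded continuous $g$, the two averages converge to the integrals of $gq$ above and below the $(1-\alpha)$-quantile $r_\alpha$ of $q$. A bar marks a quantity defined with these integrals in place of the sums. We omit it when only a factor $1+o(1)$ is at stake.

### 2.2 The Formulas to Be Proved

Write $u=m/K$ for a possible value of $f$, and let
$$E_x=\{U_A(x)=m,\ U_B(x)=K-m\},\qquad G(m)=\int_{-\infty}^\infty \Pr(E_x)\,dx .$$
In [1, eqs. 9–10] the density of $f$ is represented by $P_G(u)=KG(m)/\sum_{m'}G(m')$, which gives all thresholds equal prior weight. The actual law, on the same scale, is $P(u)=K\Pr(M=m)$. We treat both.

The exponent in [1] is
$$F=-iy(1-\alpha)-iz\alpha(1-u)-\overline{\big\langle\ln\big(p+(1-p)e^{-i(y+z)}\big)\big\rangle}_A-\overline{\big\langle\ln\big(p+(1-p)e^{-iy}\big)\big\rangle}_B .$$
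Let $F(u)$ be its value at the saddle point in $(x,y,z)$, and $H$ its Hessian in these variables. Let $\bar f_0$ minimize $F(u)$, and let $R$ be the Hessian in $(x,y,z,u)$ there. The main result [1, eqs. 15–16] reads
$$P_G(u)\sim\sqrt{\frac{N|R|}{2\pi|H|}}\;e^{-N[F(u)-F(\bar f_0)]},\tag{1}$$
with the consequence that $f$ is asymptotically Gaussian with mean $\bar f_0$ and variance
$$\Sigma_f^2=\frac{|H|}{N|R|}\quad\text{at }u=\bar f_0.\tag{2}$$

## 3 Analytical Solution

We use two textbook facts about a sum $W$ of at most $N$ independent variables with values in $[0,1]$. It is asymptotically Gaussian when its variance tends to infinity. It also satisfies Hoeffding's inequality $\Pr(|W-EW|>t)\le2e^{-2t^2/N}$ [9].

### 3.1 Kendall's rank-correlation

This case is Hoeffding's argument [10], included for completeness. Conditioning on the true scores gives $\mu_\tau=E\tau=E\,\Phi\big(|r_1-r_2|/(\sqrt2\sigma)\big)$. Write
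$$\tau_{ij}-\mu_\tau=k_i+k_j+e_{ij},\qquad k_i=E(\tau_{ij}\mid r_i,s_i)-\mu_\tau .$$
The $k_i$ and $e_{ij}$ are pairwise uncorrelated, with variances $\zeta=E(\tau_{12}\tau_{23})-\mu_\tau^2$ and $\mu_\tau-\mu_\tau^2-2\zeta$. Therefore
$$\Sigma_\tau^2=\operatorname{Var}\tau=\binom N2^{-1}\big[\mu_\tau+(3-2N)\mu_\tau^2+2(N-2)E(\tau_{12}\tau_{23})\big].$$
If $Q$ is the distribution function of $q$, then $k_1+\mu_\tau$ tends to $Q(r_1)$ as $s_1\to\infty$ and to $1-Q(r_1)$ as $s_1\to-\infty$. Hence $\zeta>0$. Since $\tau-\mu_\tau$ differs from $\frac2N\sum_i k_i$ by $O(1/N)$ in $L^2$, we conclude that $(\tau-\mu_\tau)/\Sigma_\tau\Rightarrow N(0,1)$.

### 3.2 Top-K-List overlap

#### 3.2.1 The Gaussian law

Let $x_0$ be the unique level exceeded by $K$ observed scores on average, so that $\langle p\rangle_A+\langle p\rangle_B=\alpha$ at $x=x_0$. By strict monotonicity, $x_0\to\bar x_0$. At this level define
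$$f_0=\langle p\rangle_A/\alpha,\qquad d_C=\langle\varphi_\sigma(x_0-r)\rangle_C,\qquad v_C=\langle p(1-p)\rangle_C .$$

Let $X_k$ and $Y_k$ be the $k$-th largest observed scores in $A$ and in $B$. The object with score $X_m$ is selected exactly when at most $K-m$ objects of $B$ beat it. Thus
$$M\ge m\iff X_m>Y_{K-m+1},\tag{3}$$
and the two variables on the right are independent.

Take $m=\lceil Kf_0+t\sqrt N\rceil$. The event $X_m>x_0+\xi/\sqrt N$ says that $U_A(x_0+\xi/\sqrt N)\ge m$. This count is a sum of independent indicators, with mean $Kf_0-(d_A\xi+o(1))\sqrt N$ and variance $(v_A+o(1))N$. The probability of the event therefore tends to $\Phi\big(-(t+d_A\xi)/\sqrt{v_A}\big)$. The same calculation applies to $B$, and so
$$\sqrt N(X_m-x_0)\Rightarrow N\Big(-\frac t{d_A},\frac{v_A}{d_A^2}\Big),\qquad \sqrt N(Y_{K-m+1}-x_0)\Rightarrow N\Big(\frac t{d_B},\frac{v_B}{d_B^2}\Big).$$
Subtracting and using (3),
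$$\Pr\big(M-Kf_0\ge t\sqrt N\big)\to\Phi\Big(-\frac{t\,(d_A+d_B)}{\sqrt{d_A^2v_B+d_B^2v_A}}\Big).$$

The observed list and the set $\{i:s_i>x_0\}$ are nested, so $|M-U_A(x_0)|\le|U_A(x_0)+U_B(x_0)-K|$. Two applications of Hoeffding's inequality give
$$\Pr(|f-f_0|>\epsilon)\le4e^{-\alpha^2N\epsilon^2/2}.\tag{4}$$
This makes every power of $\sqrt N(f-f_0)$ uniformly integrable, and we have proved the following.

**Theorem 1.** *The variable $(f-f_0)/\Sigma_f$ converges to $N(0,1)$, in distribution and with all moments, where*
$$\Sigma_f^2=\frac{d_A^2v_B+d_B^2v_A}{N\alpha^2(d_A+d_B)^2}.\tag{5}$$

We check in section 3.2.3 that (5) equals (2).

#### 3.2.2 The probability of each overlap

Let $T$ be the $K$-th largest observed score, and put $\lambda=\varphi_\sigma(x-r)/p(x,r)$. Splitting according to the object $j$ with $s_j=T$ and its position $x$ gives
$$\Pr(M=m)=\int_{-\infty}^\infty\sum_j\lambda(x,r_j)\Pr(E_x,\ s_j>x)\,dx.\tag{6}$$
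We let $u=m/K$ tend to a limit $u_*$ in the range $\max(0,2-1/\alpha)<u_*<1$, which is the interior of the range of possible overlaps. We estimate the integrands of (6) and of $G(m)$ together.

**Reweighting.** Multiplying the odds of $p$ by $e^\theta$ gives $p^\theta=pe^\theta/(1-p+pe^\theta)$. Set $\kappa_A=\alpha u$, $\kappa_B=\alpha(1-u)$, and
$$\psi_C(x,\theta)=\langle\ln(1-p+pe^\theta)\rangle_C,\qquad J(x,u)=\sum_C\max_\theta\,[\theta\kappa_C-\psi_C(x,\theta)].$$
The derivative $\partial_\theta\psi_C=\langle p^\theta\rangle_C$ increases strictly from $0$ to $|C|/N$. So each maximum is attained at the unique $\theta_C$ with $\langle p^{\theta_C}\rangle_C=\kappa_C$. Put
$$v_C(x,u)=\langle p^{\theta_C}(1-p^{\theta_C})\rangle_C,\qquad w(x,u)=\sum_C\langle\lambda p^{\theta_C}\rangle_C,\qquad I(u)=\min_xJ(x,u).$$
We have $J\ge0$, with equality only when $\theta_A=\theta_B=0$, that is, at $(x_0,f_0)$. There $v_C$ has its earlier value, and $w$ equals $w_0:=d_A+d_B$.

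For bounded $(x,\theta)$, the functions $\ln(1-p+pe^\theta)$ and $\lambda p^\theta$ and each of their derivatives are bounded uniformly in $r$. Their averages therefore converge locally uniformly, with derivatives. By the implicit function theorem the same holds for $J$, $v_C$ and $w$.

Let $\widetilde\Pr$ make the indicators of $s_j>x$ independent, with success probabilities $p^{\theta_C}(x,r_j)$ for $j\in C$. Every configuration of indicators in $E_x$ has the same likelihood ratio, so
$$\Pr=e^{-NJ(x,u)}\,\widetilde\Pr\quad\text{on }E_x.\tag{7}$$
Under $\widetilde\Pr$, the event $E_x$ says that two independent counts equal their means.

**A count at its mean.** Let $W$ be a sum of independent indicators with variance $V\to\infty$, and let $k$ be an integer with $|k-EW|\le1$. Fourier inversion gives
$$\sqrt V\Pr(W=k)=\frac1{2\pi}\int_{|t|\le\pi\sqrt V}Ee^{it(W-k)/\sqrt V}\,dt\ \longrightarrow\ \frac1{\sqrt{2\pi}} .$$
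Indeed, the integrand tends to $e^{-t^2/2}$. It is dominated by $e^{-2t^2/\pi^2}$, because $|1-p+pe^{is}|^2=1-4p(1-p)\sin^2(s/2)$ and $|\sin(s/2)|\ge|s|/\pi$ for $|s|\le\pi$. The limit holds along every such sequence, hence uniformly.

This applies to both counts under $\widetilde\Pr$. It still applies after conditioning on $s_j>x$, which changes a mean and a variance by at most 1. With (7) we obtain, uniformly for bounded $x$,
$$\Pr(E_x)\sim\frac{e^{-NJ}}{2\pi N\sqrt{v_Av_B}},\qquad \sum_j\lambda(x,r_j)\Pr(E_x,\ s_j>x)\sim Nw\Pr(E_x).\tag{8}$$

**Distant thresholds.** Let $U=U_A+U_B$ and $\theta=\operatorname{sign}(x)\,x^2/(8\sigma^2)$. For large positive $x$, independently of $N$, at most $K/2$ true scores exceed $x/2$. Each of these contributes a factor at most $e^\theta$ to $Ee^{\theta U(x)}$. Every other object has $p\le e^{-\theta}$ and contributes at most 2. For negative $x$ we argue in the same way with the scores below $x$. So for large $|x|$,
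$$Ee^{\theta(U(x)-K)}\le e^{-N(cx^2-1)},\qquad c=\frac{\min(\alpha,1-\alpha)}{16\sigma^2}.$$
Using this $\theta$ in both maxima shows that $J\ge cx^2-1$ for large $|x|$. Markov's inequality gives, for large $L$,
$$\Pr(|T|>L)+\int_{|x|>L}\Pr(U(x)=K)\,dx=O\big(e^{-N(cL^2-1)}\big).\tag{9}$$

Fix such an $L$ with $cL^2>\bar I(u_*)+2$. By (8), the range $|x|\le L$ contributes $e^{-N(\bar I(u_*)+o(1))}$ to (6) and to $G(m)$. By (9), the rest is negligible. Hence, for every $u_*$,
$$\Pr(M=m)\sim\int_{-L}^L\frac{w\,e^{-NJ}}{2\pi\sqrt{v_Av_B}}\,dx,\qquad G(m)\sim\int_{-L}^L\frac{e^{-NJ}}{2\pi N\sqrt{v_Av_B}}\,dx.\tag{10}$$

**The remaining integral.** Call $u_*$ *regular* if $\bar J(\cdot,u_*)$ has a single global minimizer $x_*$ and $\bar J_{xx}>0$ there. As we shall see, this says that the dominant saddle point is unique and $|H|\ne0$, which (1) presupposes. Since $J\to\bar J$ with two derivatives, $J(\cdot,u)$ is then uniformly strictly convex near $x_*$ and exceeds its minimum by a fixed amount elsewhere. Laplace's method gives
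$$\Pr(M=m)\sim\frac{w\,e^{-NI(u)}}{\sqrt{2\pi ND}},\qquad G(m)\sim\frac{\Pr(M=m)}{Nw},\qquad D=v_Av_BJ_{xx},\tag{11}$$
with $w$ and $D$ evaluated at $(x_*,u_*)$.

As a function of $\kappa_C$, each term of $J$ vanishes to second order at $\kappa_C=\langle p\rangle_C$, with second derivative $1/v_C$. So for $\xi=x-x_0\to0$ and $\eta=u-f_0\to0$,
$$J=(1+o(1))\Big[\frac{(\alpha\eta+d_A\xi)^2}{2v_A}+\frac{(\alpha\eta-d_B\xi)^2}{2v_B}\Big].\tag{12}$$
This form is positive definite, so $\bar f_0$ is regular. All nearby values are regular too, because their minimizers approach $\bar x_0$. From (12) we read off, at $(x_0,f_0)$,
$$D=d_A^2v_B+d_B^2v_A,\qquad v_Av_B\det\nabla^2J=\alpha^2w_0^2.\tag{13}$$
Minimizing (12) over $\xi$ gives $NI(u)=(1+o(1))\,\eta^2/(2\Sigma_f^2)$.

It remains to normalize $G$. By (11), $G(m)\sim\Pr(M=m)/(Nw_0)$ uniformly for $|u-f_0|\le N^{-1/4}$. Since $E_x$ implies $M=m$, (4) and (9) show that all other $m$ together contribute $o(1/N)$. Thus $\sum_mG(m)\sim1/(Nw_0)$, and we have proved the following.

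**Theorem 2.** *Let $u=m/K\to u_*$, with $\max(0,2-1/\alpha)<u_*<1$. Then (10) holds, and $N^{-1}\ln P(u)$ and $N^{-1}\ln P_G(u)$ both tend to $-\bar I(u_*)$. If $u_*$ is regular, then*
$$P_G(u)\sim\sqrt{\frac{N\alpha^2w_0^2}{2\pi D}}\;e^{-NI(u)},\qquad P(u)\sim\frac w{w_0}\,P_G(u).\tag{14}$$
*All values near $\bar f_0$ are regular. If $u-f_0\to0$, then*
$$P(u)\sim P_G(u)\sim\frac1{\sqrt{2\pi}\,\Sigma_f}\exp\Big(-(1+o(1))\frac{(u-f_0)^2}{2\Sigma_f^2}\Big).$$

#### 3.2.3 Comparison with the saddle point formula

The proofs are complete, and we now translate them into the notation of [1]. The substitution $\theta_A=i(y+z)$, $\theta_B=iy$ has determinant 1, and it turns the exponent into
$$F=\sum_C\big[\theta_C\kappa_C-\bar\psi_C(x,\theta_C)\big].$$
Stationarity in the real variables $\theta_A,\theta_B$ gives $\bar J$, and minimizing over $x$ gives $F(u)=\bar I(u)$. In particular, the minimizer $\bar f_0$ of section 2.2 is the limit of our $f_0$, and $F(\bar f_0)=0$.

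The $\theta$-block of the Hessian is $-\operatorname{diag}(v_A,v_B)$. Taking Schur complements and using (13),
$$|H|=v_Av_B\bar J_{xx}=D,\qquad |R|=v_Av_B\det\nabla^2\bar J=\alpha^2w_0^2 .$$
So (5) is (2), and the first formula in (14) is (1), with sums over the scores kept in the exponent.

Replacing these sums by integrals requires the scores to follow $q$ closely, since an error of order $1/N$ in $I$ already changes (1). The natural discretization is close enough. Suppose that $q>0$ on an interval $(a,b)$, possibly infinite, that $q=0$ outside it, and that $Q(r_i)=1-(i-\frac12)/N$. The empirical distribution function is then $Q+\beta(NQ)/N$, where $\beta(t)=\lfloor t+\frac12\rfloor-t$ is bounded and periodic with mean zero. For smooth $g$ with $g'\in L^1$, integration by parts gives
$$N\big(\langle g\rangle_A-\overline{\langle g\rangle}_A\big)=-\int_{r_\alpha}^b\beta(NQ(r))\,g'(r)\,dr,$$
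and similarly for $B$. After the substitution $t=Q(r)$, this tends to 0 by the Riemann–Lebesgue lemma.

The convergence is uniform when $g'$ ranges over a compact subset of $L^1$. That covers $g=p$ and $g=\ln(1-p+pe^\theta)$ for bounded $(x,\theta)$. Hence $N(f_0-\bar f_0)\to0$ and $N(I(u)-\bar I(u))\to0$. For these scores, (1) and the Gaussian law hold exactly as written in [1].

## 4 An Application to Symmetric Scores

Let $\alpha=\frac12$ and let $q$ be symmetric about 0. We work with the limiting quantities. Then $x_0=0$, $d_A=d_B$ and $v_A=v_B$, so (5) reduces to $\Sigma_f^2=2v_A/N$. For Gaussian $q$ with variance $\sigma_q^2$, the quadrant probabilities of a bivariate Gaussian give
$$\bar f_0=\frac12+\frac{\tan^{-1}(\sigma_q/\sigma)}{\pi},\qquad \Sigma_f^2=\frac1{2\pi N}\cos^{-1}\Big(\frac{\sigma_q^2}{\sigma_q^2+\sigma^2}\Big).$$
As $\sigma\to\infty$, the variance tends to $1/(4N)$, the asymptotic value for a uniformly random list.

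The symmetric case also shows that the factor $w/w_0$ in (14) cannot be dropped. Here $\bar J$ is even in $x$, so for $u$ near $\bar f_0$ its unique minimizer is $x_*=0$, and $\theta_B=-\theta_A$. Consequently
$$w=\overline{\big\langle\lambda(0,r)\,p^{\theta_A}+\lambda(0,-r)\,(1-p^{\theta_A})\big\rangle}_A .$$
For $r>0$ we have $\lambda(0,r)<\lambda(0,-r)$. Since $\theta_A$ increases with $u$, the factor $w$ is strictly decreasing near $\bar f_0$.

## 5 Discussion

The Gaussian law of the overlap needs only the equivalence (3) and the central limit theorem for independent indicators. The sharp formula needs, in addition, the constant likelihood ratio (7), the probability that a count equals its mean, and one real integral. The determinants of [1] play no part in either proof.

Two points concern the meaning of (1). First, it is correct for the flat-prior law $P_G$ for which it was derived. The actual law carries the extra factor $w/w_0$, which affects neither the exponential rate nor the Gaussian approximation. Second, (1) presupposes a single nondegenerate dominant saddle point. We have shown that there is one near $\bar f_0$ for every $q$, but we do not claim this for every overlap. Formula (10) holds with or without that property.
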